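\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ltwo}[1]{\|#1\|_2}
\renewcommand{\epsilon}{\varepsilon}

\title{Answering Fully Adaptive Laplace Queries\\ from a Single Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smith and Thakurta established the privacy filter for Gaussian differential privacy (GDP) by answering all Gaussian queries about a real statistic from one noisy copy of it. We show how far this kind of simulation extends to Laplace noise. For one real statistic of sensitivity $1$, we construct a single $O(\mu_0)$-GDP release that exactly answers every fully adaptive sequence of Gaussian and Laplace queries whose squared budgets sum to at most $\mu_0^2$. The same release answers all pure-DP queries with log-concave likelihoods. If the non-Gaussian budgets are small relative to $\mu_0$, the constant is arbitrarily close to $1$, up to an exponentially small additive term in the privacy guarantee. For two counts, no constant suffices: a release that can answer one Laplace query with small budget $\epsilon$, in any direction, must have GDP parameter $\Omega(\epsilon\log^{1/3}(1/\epsilon))$. For three or more counts the loss is at least polynomial in $1/\epsilon$.
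\end{abstract}

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. A mechanism $\calM$ satisfies $\mu$-\emph{Gaussian differential privacy} ($\mu$-GDP)~\cite{DRS} if, for all neighboring data sets $D,D'$ and all events $E$, the inequality
\begin{equation}\label{eq:gdp}
\Pr[\calM(D')\in E]\ \le\ \Phi\Big(\Phi^{-1}\big(\Pr[\calM(D)\in E]+\delta\big)+\mu\Big)+\delta
\end{equation}
holds with $\delta=0$. Equivalently, each pair $\calM(D),\calM(D')$ is a postprocessing of the pair $\calN(0,1),\calN(\mu,1)$. If \eqref{eq:gdp} holds for a given $\delta>0$, with $\Phi^{-1}(t)=\infty$ for $t\ge1$, we say that $\calM$ is $\mu$-GDP \emph{up to $\delta$}. Throughout, $Z$ is a standard Gaussian variable and $X$ is a standard Laplace variable, with density $\frac12e^{-|t|}$.

Smith and Thakurta~\cite{ST} proved that comparing the sum of squared budgets to a threshold is a valid \emph{filter}~\cite{RRUV} for GDP. Their proof gives more than a privacy bound. It builds a simulator that holds one sample $\mu_0x+Z$ and produces answers $\epsilon_ix+Z_i$, with independent noise, for adaptively chosen budgets with $\sum_i\epsilon_i^2\le\mu_0^2$. They need this for two values of $x$, but the same simulator is correct for all real $x$ at once. A curator who answers only Gaussian queries about $x$ could therefore publish one number and erase the data. We study whether a curator who uses Laplace noise can do the same.

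Fix a real statistic $q$ with $|q(D)-q(D')|\le1$ for all neighbors, and let $x=q(D)$. In round $i$ the analyst, having seen all earlier answers, chooses a budget $\epsilon_i>0$ and a query of one of two kinds.\footnote{To avoid questions of measurability, we assume that queries are described by finite strings and that their outputs lie in standard Borel spaces. Our release does not depend on the encoding.}
\begin{itemize}
\item A \emph{Gaussian query} returns $\epsilon_ix+Z$.
\item A \emph{log-concave query} returns $y$ with density $L_y(x)$, relative to a $\sigma$-finite measure $\nu$. For every $y$, the function $x\mapsto\ln L_y(x)$ must be concave and $\epsilon_i$-Lipschitz on $\R$.
\end{itemize}
Queries of the second kind are $\epsilon_i$-differentially private. They include the \emph{Laplace query} $\epsilon_ix+X$, the addition of any log-concave noise with $\epsilon_i$-Lipschitz log-density, and the exponential mechanism with scores linear in $x$. The curator answers each query with fresh randomness, and refuses any query that would make $\sum_i\epsilon_i^2$ exceed $\mu_0^2$.

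A \emph{release} is a noninteractive mechanism $R(x)$. It \emph{answers} a class of queries if a single online simulator, given only $R(x)$ and the queries as they arrive, reproduces the distribution of the transcript exactly, for every analyst and every $x\in\R$.

How private can such a release be? A Gaussian sample cannot answer even one Laplace query: it makes the probability of every event a real-analytic function of $x$, and the Laplace distribution function is not analytic. A Laplace sample with budget $\epsilon_0$ is $\epsilon_0$-differentially private, so it can answer Laplace queries only while $\sum_i\epsilon_i\le\epsilon_0$. Storing enough independent answers for every dyadic budget loses the square root of the number of scales, which is unbounded. Our first result avoids these losses.

\begin{thm}\label{thm:one}
For every $\gamma\in(0,1]$ there is a constant $C$ with the following property. For all $0<\epsilon_*\le\mu_0$, there is a release $R$ that answers every fully adaptive sequence of Gaussian and log-concave queries about $x$ in which the log-concave queries have budgets at most $\epsilon_*$ and
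\[\sum_i\epsilon_i^2\le\mu_0^2\ .\]
Moreover,
\begin{enumerate}
\item[(a)] $R$ is $C\mu_0$-GDP, and
\item[(b)] $R$ is $(1+\gamma)\mu_0$-GDP up to $\delta=C\exp\big(-\mu_0^2/(C\epsilon_*^2)\big)$.
\end{enumerate}
\end{thm}

With $\gamma=1$ and $\epsilon_*=\mu_0$, part (a) gives an absolute constant, with no restriction on the individual budgets or the number of rounds. The factor in part (b) cannot be pushed below $1$, since the analyst may spend everything on one Gaussian query.

Our second result shows that the theorem does not extend to linear queries about two statistics, even when there is only one round.

\begin{thm}\label{thm:two}
Fix $d\ge2$. Let data sets be vectors $x$ of $d$ nonnegative integer counts, with $x,x'$ neighboring if $\|x-x'\|_1=1$. Let $R$ be $\mu$-GDP. Suppose that for every unit vector $w\in\R^d$ there is a randomized map $F_w$ with $F_w(R(x))\sim\epsilon\langle w,x\rangle+X$ for all $x$. If $\epsilon>0$ is sufficiently small in terms of $d$, then
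\[
\mu\ \ge\ \begin{cases}
c_2\,\epsilon\,\ln^{1/3}(1/\epsilon)&\text{if }d=2,\\[2pt]
c_d\,\epsilon^{3/(d+1)}&\text{if }d\ge3,
\end{cases}
\]
where $c_d>0$ depends only on $d$.
\end{thm}

Each of these queries is $\epsilon$-differentially private. With $Z$ in place of $X$, the $\epsilon$-GDP release $\epsilon x+\calN(0,I_d)$ would answer any of them, in every dimension. We do not know whether the exponents in Theorem~\ref{thm:two} are optimal.

The GDP filter was also proved by Koskela, Tobaben and Honkela~\cite{KTH}. Regehr et al.~\cite{Reg} gave a refined filter that charges small pure-DP queries asymptotically $\epsilon_i^2$, and Tran et al.~\cite{Tran} proved a fully adaptive central limit theorem. Those results allow more general queries than ours, but they bound the privacy of the transcript, and their curator keeps the data. Theorem~\ref{thm:one}(b) attains the same rate for one release, drawn before any query is known. Vadhan and Zhang~\cite{VZ} simulate general interactive mechanisms from noninteractive ones, but their construction depends on a fixed pair of data sets. Other ways to reuse a noisy sample include gradual release~\cite{KHP}, which gives correlated answers; data thinning~\cite{Dha}, which splits a sufficient statistic; and the single-sample reductions of Lou, Bresler and Pananjady~\cite{LBP}.

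Our proofs borrow three ideas. Replacing many weak observations by a Gaussian one near a pilot estimate is Le Cam's method~\cite{LY}. Bounding the derivative of $\Phi^{-1}$ of a probability follows Bakry and Ledoux~\cite{BL}. The Fourier argument for Theorem~\ref{thm:two} is in the spirit of Naor and Schechtman's lower bound for the planar grid~\cite{NS}.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We rescale by setting $b=\mu_0x$, $m_i=\epsilon_i/\mu_0$ and $\eta=\epsilon_*/\mu_0\le1$. Neighboring data sets then have $|b-b'|\le\mu_0$, and the queries about $b$ have budgets satisfying $\sum_im_i^2\le1$. Refusals depend only on the budgets, so the simulator can reproduce them. In this proof, $C$ and the constants in $O(\cdot)$ depend only on $\gamma$, and $C$ may change from line to line.

We first reduce log-concave queries to Laplace queries. We use the classical deconvolution formula for Laplace noise, which also underlies the Laplace reductions in~\cite{LBP}. Suppose that $H$ is locally Lipschitz, $H'$ has locally bounded variation, and $H$ and $H'$ are bounded by a multiple of $e^{m|t|}$ for some $0\le m<s$. Integrating by parts twice gives
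\begin{equation}\label{eq:green}
\int\frac s2e^{-s|t-b|}\Big(H(t)\,dt-s^{-2}H''(dt)\Big)=H(b)\ .
\end{equation}

\begin{claim}\label{cl:reduce}
For every log-concave query with budget $m$ and every $s>m$, there is a randomized map $F$ such that, for all $b$, the output $F(sb+X)$ is distributed as the answer to the query.
\end{claim}

\begin{proof}
Since $\ln L_y$ is concave and $m$-Lipschitz, $L_y''\le m^2L_y$ as measures. Hence
\[M(dy,dt)=\nu(dy)\,\big(L_y(t)\,dt-s^{-2}L_y''(dt)\big)\]
is a nonnegative measure. For smooth, compactly supported $\psi\ge0$, the identity $\int L_y(t)\,\nu(dy)=1$ gives $\int\psi(t)\,dM=\int(\psi-s^{-2}\psi'')\,dt=\int\psi\,dt$. The $t$-marginal of $M$ is therefore Lebesgue measure, and we can write $M(dy,dt)=M(dy\mid t)\,dt$ with a probability kernel $M(\cdot\mid t)$. Let $F$ divide its input by $s$, obtaining $t=b+X/s$, and then sample $y$ from $M(\cdot\mid t)$. By \eqref{eq:green}, the output has density $L_y(b)$.
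\end{proof}

\paragraph{Warm-up: One Batch of Equal Queries.}
Suppose we want to store $n$ Laplace answers $u+X_1,\dots,u+X_n$. When $u$ is close to $0$, nearly all their information about $u$ lies in the sum of their signs, which resembles a Gaussian observation. We couple the batch to an actual Gaussian observation so that, given the latter, the batch reveals almost nothing more. The batch must still have exactly the right distribution for every $u$, including large $u$.

\begin{claim}\label{cl:couple}
There are an integer $n$ and positive probability densities $Q_u(\cdot\mid g)$ on $\R^n$, indexed by $u,g\in\R$ and otherwise depending only on $\gamma$, such that the following hold with $c=(1+\gamma)^2\sqrt n$.
\begin{enumerate}
\item[(i)] If $G\sim\calN(cu,1)$ and $A\sim Q_u(\cdot\mid G)$, then the coordinates of $A$ are independent copies of $u+X$.
\item[(ii)] The function $u\mapsto\ln Q_u(a\mid g)$ is $C$-Lipschitz. For all fixed $u,g$ and $A\sim Q_u(\cdot\mid g)$, the score $\xi=\partial_u\ln Q_u(A\mid g)$ exists almost surely, and
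\[|\xi|\le C,\qquad\E\,\xi=0,\qquad\E\,\xi^2\le C|u|\ .\]
\end{enumerate}
\end{claim}

\begin{proof}
Let $S$ be a sum of $n$ independent uniform signs. We first choose $n$ so that
\begin{equation}\label{eq:cx}
\E\,(S/\sqrt n-t)_+\le\E\,((1+\gamma)Z-t)_+\qquad\text{for all }t\in\R\ .
\end{equation}
By symmetry, it suffices to consider $t\ge0$. Hoeffding's inequality gives $\Pr[S/\sqrt n>t]\le e^{-t^2/2}$, which is at most $\Pr[(1+\gamma)Z>t]$ for all $t$ above some $t_0$ depending only on $\gamma$. Integrating proves \eqref{eq:cx} for $t\ge t_0$ and every $n$. On $[0,t_0]$, the left side converges uniformly to $\E(Z-t)_+$, which is strictly below the right side. So \eqref{eq:cx} holds for large $n$.

Strassen's theorem~\cite{Str} states that if $U,V$ have equal finite means and $\E(U-t)_+\le\E(V-t)_+$ for all $t$, then they can be coupled with $\E[V\mid U]=U$. We may thus couple $S$ and $Z$ so that $\E[(1+\gamma)Z\mid S]=S/\sqrt n$. For each possible value $j$ of $S$, define
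\[
\kappa(j,g)=\frac1{1+\gamma}\left(\frac{\Pr[S=j\mid Z=g]}{\Pr[S=j]}+\gamma\right),\qquad
\bar\kappa_u(j)=\int\kappa(j,g)\,\varphi(g-cu)\,dg\ .
\]
Then $\gamma/2\le\kappa\le2^n$, and $\sum_j\Pr[S=j]\,\kappa(j,g)=1$ for every $g$. The function $\bar\kappa_u(j)$ is smooth in $u$, with first and second derivatives bounded by $C$. At $u=0$,
\begin{equation}\label{eq:match}
\bar\kappa_0(j)=1,\qquad
\partial_u\bar\kappa_u(j)\big|_{u=0}=\frac{c\,\E[Z\mid S=j]}{1+\gamma}=j\ .
\end{equation}

Let $f_u(a)=\prod_{i=1}^n\frac12e^{-|a_i-u|}$, and let $S_u(a)=\sum_i\operatorname{sign}(a_i-u)$, with $\operatorname{sign}(0)=1$. Under $f_0$, the sum $S_0$ has the distribution of $S$. Let $u_0\in(0,1]$ be a small constant. Choose a smooth $\chi:\R\to[0,1]$ that equals $1$ for $|u|\le u_0/2$ and $0$ for $|u|\ge u_0$, and set
\[
Q_u(a\mid g)=f_u(a)+\chi(u)\,f_0(a)\,\Big(\kappa(S_0(a),g)-\bar\kappa_u(S_0(a))\Big)\ .
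\]
The second term has integral zero over $a$. It also has mean zero over $g\sim\calN(cu,1)$. For $|u|\le1$, both $f_u/f_0$ and $\bar\kappa_u$ are $1+O(|u|)$, so
\[Q_u/f_0=(1-\chi)+\chi\kappa+O(|u|)\ ,\]
where the error term does not depend on $u_0$. We can therefore choose $u_0$ so that $\gamma/4\le Q_u/f_0\le2^n+1$ whenever $|u|\le u_0$. For larger $|u|$, we have $Q_u=f_u$. Thus $Q_u(\cdot\mid g)$ is a positive probability density, and (i) holds.

For (ii), differentiate at any $u\notin\{a_1,\dots,a_n\}$:
\begin{equation}\label{eq:der}
\frac{\partial_uQ_u}{f_0}=\frac{f_u}{f_0}\,S_u+\chi'(u)\big(\kappa(S_0,g)-\bar\kappa_u(S_0)\big)-\chi(u)\,\partial_u\bar\kappa_u(S_0)\ .
\end{equation}
This is bounded for $|u|\le u_0$, while $\xi=S_u$ for $|u|\ge u_0$. The Lipschitz bound follows, and so does $|\xi|\le C$. Differentiating $\int Q_u\,da=1$ by dominated convergence gives $\E\,\xi=0$.

The bound on $\E\,\xi^2$ is now immediate for $|u|>u_0/2$, so let $|u|\le u_0/2$. Then $\chi=1$ and $\chi'=0$. If no coordinate of $a$ lies in $[-|u|,|u|]$, then $S_u=S_0$. By \eqref{eq:match}, the first and last terms of \eqref{eq:der} then cancel up to $O(|u|)$, and hence $\xi=O(|u|)$. The remaining vectors $a$ have probability $O(|u|)$, because $Q_u\le Cf_0$. Hence $\E\,\xi^2\le C|u|$.
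\end{proof}

\paragraph{The Release.}
Since we do not know which budgets the analyst will use, we store enough batches to serve every scale. All of them are coupled to increments of the same Brownian path, so that we pay for their Gaussian part only once. Set
\[
s_k=\eta(1+\gamma)^{1-k},\qquad\ell_k=c^2s_k^2\qquad(k=0,1,2,\dots),\qquad
\tau=(1+\gamma)^8\Big(1+\frac{n\eta^2}\gamma\Big)\ .
\]
A \emph{slot of scale $k$} is an interval $[t,t+\ell_k]\subseteq[0,\tau]$ in which $t$ is an integer multiple of $\gamma\ell_k$. There are at most $\tau/(\gamma\ell_k)\le C/s_k^2$ such slots. The release has three parts.
\begin{enumerate}
\item A pilot estimate $z=b+Z/\gamma$.
\item The path $W(t)=bt+B(t)$ for $0\le t\le\tau$, where $B$ is an independent standard Brownian motion.
\item For every $k$ and every slot $I=[t,t+\ell_k]$ of scale $k$, a batch
\[
A_I\sim Q_{s_k(b-z)}(\cdot\mid G_I),\qquad\text{where}\quad G_I=\frac{W(t+\ell_k)-W(t)-\ell_kz}{\sqrt{\ell_k}}\ .
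\]
Each batch is drawn with its own independent random seed. The seeds are not released.
\end{enumerate}
The release contains countably many batches. Finitely many suffice if the budgets have a known positive lower bound.

Given $z$, the variable $G_I$ has distribution $\calN(cu,1)$ with $u=s_k(b-z)$. By Claim~\ref{cl:couple}(i), adding $s_kz$ to each coordinate of $A_I$ therefore gives $n$ independent copies of $s_kb+X$, even conditionally on $z$.

\paragraph{Fully Adaptive Simulation.}
Batches from overlapping slots may be dependent, so the simulator uses nonoverlapping ones. It keeps a pointer $t$, initially $0$, and an initially empty queue for each scale. On a query with budget $m$, it proceeds as follows.
\begin{enumerate}
\item If the query is Gaussian, output $(W(t+m^2)-W(t))/m$ and advance $t$ by $m^2$.
\item If the query is log-concave:
\begin{enumerate}
\item Find the $k\ge0$ with $s_{k+1}\le m<s_k$.
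\item If queue $k$ is empty, round $t$ up to a multiple of $\gamma\ell_k$ and let $I=[t,t+\ell_k]$. Put the $n$ coordinates of $A_I$, each increased by $s_kz$, in the queue. Advance $t$ by $\ell_k$.
\item Remove the first entry of queue $k$, apply the map of Claim~\ref{cl:reduce} with $s=s_k$, and output the result.
\end{enumerate}
\end{enumerate}

We check that the pointer never passes $\tau$. If $T_k$ queries use scale $k$, they load $\lceil T_k/n\rceil$ batches. Each load advances the pointer by at most $(1+\gamma)\ell_k=(1+\gamma)^5ns_k^2$, for a total of at most $(1+\gamma)^5(T_k+n)s_k^2$. Each of these queries has $s_k\le(1+\gamma)m$, and $\sum_ks_k^2\le(1+\gamma)^3\eta^2/\gamma$. Including the Gaussian queries, the total advance is at most
\[(1+\gamma)^7\sum_im_i^2+(1+\gamma)^8\,\frac{n\eta^2}\gamma\ \le\ \tau\ .\]

Next we check the distribution of the transcript. Fix $b$. Let $\calF_t$ be generated by $z$, the path up to time $t$, the seeds of the slots that end by time $t$, and the coins of the analyst and simulator. The pointer takes only countably many values. By induction over the rounds, the event that a given round reads the release starting at position $t$ belongs to $\calF_t$. On this event, the current query and everything read earlier are determined by $\calF_t$. The new read depends only on $z$, the increments of $W$ after $t$, and possibly the seed of a slot that ends after $t$. These increments and this seed are independent of $\calF_t$. So, conditionally on the past, the read yields either a sample of $mb+Z$ or $n$ independent samples of $s_kb+X$.

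The simulator thus behaves as though every Gaussian answer and every batch were drawn afresh. An entry in a queue affects nothing until it is removed, so it may equally well be drawn at the moment of removal. By Claim~\ref{cl:reduce}, the resulting process is exactly that of the curator.

\paragraph{Privacy of the Release.}
We prove the privacy bounds for the part of the release with scales $k\le K$, uniformly in $K$. This suffices: every event can be approximated, under two given values of $b$ simultaneously, by events involving finitely many scales, and \eqref{eq:gdp} is preserved in the limit.

Each $G_I$ is a function of $z$ and $W$ alone. As a function of $b$, the likelihood of the release is therefore proportional to
\[
\exp\Big(-\tfrac12\gamma^2(z-b)^2+bW(\tau)-\tfrac12b^2\tau\Big)\prod_{k\le K}\ \prod_{I\text{ of scale }k}Q_{s_k(b-z)}(A_I\mid G_I)\ .
\]
Its logarithmic derivative at the true $b$ is $\Xi_0+\Xi$, where
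\[
\Xi_0=\gamma^2(z-b)+B(\tau),\qquad\Xi=\sum_{k\le K}\ \sum_{I\text{ of scale }k}s_k\,\xi_I\ ,
\]
and $\xi_I$ is the score of $A_I$ from Claim~\ref{cl:couple}(ii). Both terms have mean zero. The first is Gaussian, with standard deviation
\[\sigma=\sqrt{\tau+\gamma^2}\le1+16\gamma+C\eta\ .\]
Had we stored independent batches, every scale would add a constant to the variance of the second term. The factor $|u|$ in Claim~\ref{cl:couple}(ii) makes these contributions summable.

\begin{claim}\label{cl:mgf}
For all real $b$ and $\lambda$, we have $\ln\E\,e^{\lambda\Xi}\le C\lambda^2\big(\eta+\min\{1,\eta^2\lambda^2\}\big)$.
\end{claim}

\begin{proof}
Assume $\lambda\ne0$. Condition on $z$ and $W$, which makes the $\xi_I$ independent. For a slot of scale $k$, Claim~\ref{cl:couple}(ii) gives
\[
\ln\E\big[e^{\lambda s_k\xi_I}\mid z,W\big]\le
\begin{cases}
C\lambda^2s_k^3\,|b-z|&\text{if }|\lambda|s_k\le1,\\
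C|\lambda|s_k&\text{otherwise.}
\end{cases}
\]
The first case uses $e^v\le1+v+v^2e^{|v|}$, and the second uses only $|\xi_I|\le C$. There are at most $C/s_k^2$ slots of scale $k$, so
\[
\ln\E\big[e^{\lambda\Xi}\mid z,W\big]\le C\lambda^2|b-z|\sum_{k:\,s_k\le1/|\lambda|}s_k\ +\ C|\lambda|\sum_{k:\,s_k>1/|\lambda|}\frac1{s_k}\ .
\]
Both sums are geometric, and $s_k\le2\eta$. The first sum is at most $C\min\{\eta,1/|\lambda|\}$. The second is at most $C|\lambda|$, and it is empty unless $2\eta|\lambda|>1$. Since $|b-z|=|Z|/\gamma$, the right side is at most
\[a|Z|+C\lambda^2\min\{1,\eta^2\lambda^2\},\qquad\text{where }a=C\lambda^2\min\{\eta,1/|\lambda|\}\ .\]
Finally, $\E\,e^{a|Z|}=2\Phi(a)e^{a^2/2}\le e^{a+a^2/2}$. The claim follows because $a\le C\eta\lambda^2$ and $a^2\le C\lambda^2\min\{1,\eta^2\lambda^2\}$.
\end{proof}

Fix an event $E$, and let $p(b)$ be its probability. The likelihood is positive, so unless $p$ is identically $0$ or $1$, we have $0<p(b)<1$ for all $b$. By Claim~\ref{cl:couple}(ii) and dominated convergence, $p$ is differentiable, with
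\[p'(b)=\E[(\Xi_0+\Xi)\one_E]\ .\]
Among events of probability $p$, a tail event of $\Xi_0$ maximizes $|\E[\Xi_0\one_E]|$. Hence
\[|\E[\Xi_0\one_E]|\le\sigma\,\varphi(\Phi^{-1}(p))\ .\]
For the other term, let $\bar p=\min\{p,1-p\}$ and $\beta=\ln(1/\bar p)$. Since $\E\,\Xi=0$, we may replace $E$ by its complement. Apply Jensen's inequality conditionally on whichever of the two has probability $\bar p$. For every $\lambda>0$, this gives
\[
|\E[\Xi\one_E]|\le\frac{\bar p}\lambda\Big(\beta+\max_\pm\ln\E\,e^{\pm\lambda\Xi}\Big)\ .
\]
With $\lambda=\sqrt\beta/\gamma$, Claim~\ref{cl:mgf} bounds the right side by $\bar p\sqrt\beta\,\big(\gamma+C\eta+C\min\{1,\eta^2\beta\}\big)$. The ratio $\bar p\sqrt\beta/\varphi(\Phi^{-1}(p))$ is bounded by an absolute constant, because it is continuous and tends to $1/\sqrt2$ as $\bar p\to0$. We conclude that
\begin{equation}\label{eq:lip}
\left|\frac d{db}\Phi^{-1}(p(b))\right|\le1+C_0\gamma+C_1\big(\eta+\min\{1,\eta^2\beta\}\big)\ ,
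\end{equation}
where $C_0$ is absolute and $C_1$ depends only on $\gamma$. The right side is at most a constant $C$. Integrating from $b$ to $b'$ proves (a).

For (b), suppose first that $\eta\le\gamma/C_1$, and let $\delta_0=\exp(-\gamma/(C_1\eta^2))$. We may assume $\delta_0<1/2$, since otherwise \eqref{eq:gdp} is trivial. Whenever $\bar p\ge\delta_0$, the right side of \eqref{eq:lip} is at most $1+(C_0+2)\gamma$. Let $\tilde p$ be $p$ clipped to $[\delta_0,1-\delta_0]$. Then $\Phi^{-1}(\tilde p(b))$ is Lipschitz with this constant, and $|p-\tilde p|\le\delta_0$. So the release is $(1+(C_0+2)\gamma)\mu_0$-GDP up to $\delta_0$.

For a large enough $C$, the quantity $C\exp(-1/(C\eta^2))$ is at least $\delta_0$. It is also at least $1$ when $\eta>\gamma/C_1$, in which case there is nothing to prove. Running the construction with $\gamma/(C_0+2)$ in place of $\gamma$ gives (b), and completes the proof of Theorem~\ref{thm:one}.
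\end{proof}

Inequality \eqref{eq:lip} shows that the pair $R(x),R(x')$ has GDP parameter at most $C\mu_0|x-x'|$, for all real $x,x'$. Independent releases of the coordinates of a vector statistic with $\ell_2$-sensitivity $1$ are therefore jointly $C\mu_0$-GDP, by nonadaptive composition~\cite{DRS}. They answer queries about individual coordinates, with a separate budget $\mu_0$ for each. The obstacle in Theorem~\ref{thm:two} is thus the analyst's freedom to choose a direction.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
In this proof, $C$ and $c$ denote positive constants depending only on $d$. We may assume $\mu\le1/2$. We may also assume $\mu\ge\epsilon$: otherwise $R$ is $\epsilon$-GDP, and the bound for $\mu=\epsilon$ gives a contradiction when $\epsilon$ is small. Let $N=\lfloor1/\mu\rfloor\ge2$ and $\calB=\{0,\dots,N-1\}^d$. We show that privacy makes the likelihood of the release vary slowly over $\calB$, while answering Laplace queries forces it to have weight at every frequency.

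\paragraph{Privacy Limits the High Frequencies.}
Let $P_x$ be the distribution of $R(x)$, and write $\E_x$ for expectation under $P_x$. Chaining \eqref{eq:gdp} along a path shows that, for $x\in\calB$, the pair $P_0,P_x$ has GDP parameter at most $\|x\|_1\mu\le d$. In particular, these distributions are mutually absolutely continuous. Let $r_x=dP_x/dP_0$.

Postprocessing cannot increase the expectation of a convex function of the likelihood ratio. Comparing with Gaussian pairs, we get, for neighbors $x,x'\in\calB$,
\[
\E_x\,r_x^2=\E_0\,r_x^3\le e^{3d^2},\qquad
\E_x\Big(\frac{r_{x'}}{r_x}-1\Big)^4\le\E\big(e^{\mu Z-\mu^2/2}-1\big)^4\le C\mu^4\ .
\]
Write $\|\cdot\|$ for the norm of $L^2(P_0)$. By the Cauchy--Schwarz inequality,
\[\|r_{x'}-r_x\|^2=\E_x\Big[r_x\Big(\frac{r_{x'}}{r_x}-1\Big)^2\Big]\le C\mu^2\ .\]

We expand $r_x$ in the discrete cosine basis
\[e_k(x)=a_k\prod_{j=1}^d\cos\frac{\pi k_j(x_j+\frac12)}N\qquad(k\in\calB)\ ,\]
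where the factors $1\le a_k\le2^{d/2}$ make the basis orthonormal for the uniform distribution on $\calB$. These functions are the eigenvectors of the Laplacian of the grid graph on $\calB$. Their eigenvalues are $\lambda_k=\sum_j4\sin^2\frac{\pi k_j}{2N}\ge4\ltwo k^2/N^2$. Let $\hat r_k=N^{-d}\sum_{x\in\calB}e_k(x)\,r_x\in L^2(P_0)$. Parseval's identity gives
\begin{equation}\label{eq:energy}
\sum_{k\in\calB}\lambda_k\|\hat r_k\|^2=N^{-d}\sum_{\text{edges }\{x,x'\}}\|r_{x'}-r_x\|^2\le C\mu^2\ .
\end{equation}

\paragraph{Laplace Answers Need Every Frequency.}
We bound each $\|\hat r_k\|$ from below by building an unbiased estimator of $e_k(x)$ from the release.

\begin{claim}\label{cl:est}
For every nonzero $k\in\calB$, there is a function $g_k$ of the release such that $\E_x\,g_k=e_k(x)$ for all $x\in\calB$ and $\|g_k\|^2\le C\ltwo k^4/(N\epsilon)^3$.
\end{claim}

\begin{proof}
Let $\omega=\pi\ltwo k/N$, so that $\omega\ge1/N\ge\epsilon$. The function $e_k/a_k$ is an average of $2^d$ plane waves $\cos(\omega\langle w,x\rangle+\alpha)$, each with a unit vector $w$ and a phase $\alpha$. By the triangle inequality, it suffices to estimate one such wave.

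Fix a smooth function $\chi$ that equals $1$ on $[-\sqrt d,\sqrt d]$ and vanishes outside $[-2\sqrt d,2\sqrt d]$. Set
\[H(t)=\chi(t/N)\cos(\omega t+\alpha),\qquad h=H-\epsilon^{-2}H''\ .\]
Then $|h|\le C\omega^2/\epsilon^2$, and $h$ is supported on an interval of length $CN$. The variable $Y=F_w(R(x))/\epsilon$ is distributed as $\langle w,x\rangle+X/\epsilon$. By \eqref{eq:green}, $\E\,h(Y)=H(\langle w,x\rangle)$, which equals the plane wave for all $x\in\calB$. The density of $Y$ is at most $\epsilon/2$, so
\[\E\,h(Y)^2\le C\,\frac{\omega^4}{\epsilon^4}\cdot N\epsilon\le\frac{C\ltwo k^4}{(N\epsilon)^3}\ .\]
Averaging $h(Y)$ over the coins of $F_w$ gives a function of the release alone, with the same mean and no larger second moment.
\end{proof}

The inner product of $g_k$ and $\hat r_k$ in $L^2(P_0)$ is $N^{-d}\sum_xe_k(x)\,\E_x\,g_k=1$. Hence $\|\hat r_k\|\ge1/\|g_k\|$. Substituting Claim~\ref{cl:est} into \eqref{eq:energy}, we obtain
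\[\mu^2\ \ge\ c\,N\epsilon^3\sum_{k\in\calB\setminus\{0\}}\frac1{\ltwo k^2}\ .\]

For $d\ge3$, the sum is at least $(N^d-1)/(dN^2)\ge cN^{d-2}$. Since $N\ge1/(2\mu)$, this gives $\mu^{d+1}\ge c\,\epsilon^3$.

For $d=2$ and $1\le j<N$, there are $2j+1$ indices with $\|k\|_\infty=j$, and each has $\ltwo k^2\le2j^2$. The sum is therefore at least $\sum_{j=1}^{N-1}1/j\ge\ln N\ge\frac12\ln(1/\mu)$, so
\[\mu^3\ge c\,\epsilon^3\ln(1/\mu)\ .\]
If $\mu\le\sqrt\epsilon$, then $\ln(1/\mu)\ge\frac12\ln(1/\epsilon)$ and the stated bound follows. If $\mu>\sqrt\epsilon$, it holds for small $\epsilon$ in any case. This proves Theorem~\ref{thm:two}.
\end{proof}

\end{document}
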